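\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\WW}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\tG}{\widetilde{\mathcal G}}
\newcommand{\tD}{\widetilde{\mathcal D}}
\newcommand{\tW}{\widetilde{\mathcal W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Estimating the division rate from cell sizes\\ when individual growth rates vary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do the sizes observed in a steady cell population still determine the rule of division when each cell has its own, unobserved, growth rate? We study this question for the \emph{incremental} (\emph{adder}) model, for which Doumic, Olivier and Robert gave a formal reconstruction formula assuming a common growth law and equal division. Here growth rates are drawn independently at birth in a compact subset of $(0,\infty)$, and the division kernel is supported away from $0$ and $1$. Both laws and the Malthus parameter are known. Suppose that growth is exponential, that more than half of the newborn cells have at least half the maximal rate, and that the kernel satisfies an edge condition, as equal division does. We prove that the size distribution then determines every division rate which is bounded near zero. Over large H\"older balls of order $s$, with bounded mean birth size, the minimax risk from $n$ sizes on a compact interval of increments has exact order $(\log n)^{-s}$. Over balls of analytic rates it decays polynomially. For division rates vanishing near zero we prove uniqueness for every analytic growth law, without the conditions on the maximal rate and on the edge.
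\end{abstract}

\section*{Introduction}

Structured population equations relate the behaviour of single cells to the distributions observed in a culture. Read backwards, they offer a way to learn how cells divide from a mere list of sizes, without following any cell in time. For division triggered by size, this inverse problem has been treated both in a deterministic~\cite{PZ} and in a statistical~\cite{DHRR} framework.

For many bacteria, division is better described by the size added since birth~\cite{Jun}, a variable which a snapshot does not record. Doumic, Olivier and Robert~\cite{DOR} showed how to recover an increment-dependent division rate from sizes alone. They first compute the size distribution of dividing cells from a linear equation, and then solve a deconvolution problem. Their formula (\cite{DOR}, Proposition~1) is conditional on the existence of several Fourier integrals and on the non-vanishing of a Fourier transform, and it comes without an error bound. It also requires all cells to follow the same growth law. The authors name the heterogeneity of growth rates as a possible cause of the discrepancy they observe on \emph{E.~coli} data, and leave it for future work.

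Heterogeneity is better understood in the direct problem: see~\cite{Olivier,RT} for the Malthus parameter and the long-time behaviour of related models, and~\cite{Thomas} for size distributions. A size-dependent division rate is estimated under heterogeneous growth in~\cite{DHKR}, but from genealogical data which include the individual growth rates. The survey~\cite{DH} takes a common growth rate as its starting assumption for calibration. We know of no uniqueness result for the incremental model when growth rates vary and only sizes are observed. In this article we prove such a result, together with optimal stability and estimation inequalities.

\subsection*{The incremental model with variable growth rates}

Each newborn cell receives a trait $v$, independently of everything else, from a probability measure $\rho$ with compact support in $(0,\infty)$. Its size then obeys $\dot x=vg(x)$, where $g$ is positive and continuous on $(0,\infty)$. It divides at rate $B(a)$ per unit of added size $a$, into fractions $z$ and $1-z$ of its size. The law $\kappa$ of $z$ is symmetric about $1/2$, and we assume throughout that
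$$z_0:=\min\supp\kappa>0 .$$
The density $u(t,a,x,v)$ of cells with respect to $da\,dx\,\rho(dv)$ satisfies
\begin{gather*}
\p_t u+\p_a(vg(x)u)+\p_x(vg(x)u)+vg(x)B(a)u=0,\\
vg(x)u(t,0,x,v)=2\iiint v'g(x/z)B(a)u(t,a,x/z,v')\,da\,\rho(dv')\frac{\kappa(dz)}z .
\end{gather*}
The model of~\cite{DOR} is the case $\rho=\delta_1$, $\kappa=\delta_{1/2}$. We write $S_B(a)=\exp(-\int_0^aB)$ and assume that $f_B=-S_B'$ is a probability density. If it has bounded support, we set $B=+\infty$ where $S_B=0$.

\subsection*{Steady states of the model}

Let $G'=1/g$. Along characteristics, a solution which grows like $e^{\lambda t}$ has the form
$$vg(x)u(t,a,x,v)=\lambda e^{\lambda t}\,b(x-a)S_B(a)\,e^{-\frac\lambda v(G(x)-G(x-a))},$$
where $b$ describes the sizes at birth. We set
$$k(y,x)=\int e^{-\frac\lambda v(G(x)-G(y))}\rho(dv),\qquad 0<y\le x .$$
A \emph{steady state} is a triple $(B,\lambda,b)$ with $\lambda>0$, $b\ge0$, $\int b=2$ and $\int yb(y)dy<\infty$, which satisfies the boundary condition:
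\begin{equation}\label{eq:L}
\LL(x):=\int_0^x b(y)f_B(x-y)k(y,x)\,dy,\qquad b(y)=2\int\LL(y/z)\frac{\kappa(dz)}z .
\end{equation}
Here $\LL$ is the size distribution of dividing cells. The size distribution of all cells, denoted $U_{B,x}$ in~\cite{DOR}, is
\begin{equation}\label{eq:U}
U(x)=-\int_0^x b(y)S_B(x-y)\,\p_xk(y,x)\,dy .
\end{equation}
An integration by parts gives $\int U=\int b-\int\LL=1$. For $g(x)=x$ and a common growth rate, steady states are constructed in~\cite{GM}. The following lemma suffices for our purposes.

\begin{lemma}\label{lem:ex}
If $f_B$ has moments of all orders, a steady state exists. If $\supp f_B\subset[a_1,a_2]\subset(0,\infty)$, there is one with $b$ supported in $I=[z_0a_1,a_2/z_0]$. If $g(x)=x$, every steady state satisfies $\min\supp\rho\le\lambda\le\max\supp\rho$.
\end{lemma}

\begin{proof}
Define an operator $T_{f,\lambda}$ on measures through its adjoint,
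\begin{equation}\label{eq:T}
T_{f,\lambda}^*\phi(y)=2\iint\phi(z(y+a))\,k(y,y+a)f(a)\,da\,\kappa(dz),
\end{equation}
so that \eqref{eq:L} reads $b=T_{f_B,\lambda}b$. For $x>y$, $k(y,x)$ decreases strictly from $1$ to $0$ as a function of $\lambda$. Hence, for a probability measure $\beta$ on $(0,\infty)$, there is a unique $\lambda(\beta)>0$ such that $\mathcal T\beta:=T_{f_B,\lambda(\beta)}\beta$ has mass one. Both $\lambda(\cdot)$ and $\mathcal T$ are narrowly continuous.

Choose $N$ with $2^{1/N}(1-z_0)<1$, and let $|\beta|_N=(\int y^Nd\beta)^{1/N}$. Since $k\le1$,
$$|\mathcal T\beta|_N\le2^{1/N}(1-z_0)(|\beta|_N+|f_B|_N),\qquad \mathcal T\beta((0,t))\le2(1-S_B(t/z_0)).$$
For large $K$, the conditions $|\beta|_N\le K$ and $\beta((0,t))\le2(1-S_B(t/z_0))$ for all $t$ thus define a nonempty, convex, compact and invariant set. The Schauder--Tychonoff theorem gives a fixed point $\beta$. It is absolutely continuous, and we take $b=2\beta$. For the second claim we restrict to measures on $I$, which is invariant under the maps $y\mapsto z(y+a)$.

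Finally, if $g(x)=x$, then
$$\int yb=\int x\LL=\iiint yb(y)f_B(a)(1+a/y)^{1-\lambda/v}\,dy\,da\,\rho(dv),$$
so $1-\lambda/v$ cannot have a constant strict sign on $\supp\rho$.
\end{proof}

\subsection*{Mathematical formulation of the inverse problem}

As in~\cite{DOR}, the Malthus parameter and the description of growth are supposed to come from separate experiments.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\centering
When $(\lambda,g,\rho,\kappa)$ is known and neither $a$ nor $v$ is observed,\\ does $U$ determine $B$, and with what accuracy?
\end{minipage}}
\end{center}

Both steps of the method of~\cite{DOR} are lost when $\rho$ is not a Dirac mass. The first one uses the balance law $U+\frac d{dx}\int bS_Bk\,dy=b-\LL$, of the kind introduced by Collins and Richmond~\cite{CR}. For $\rho=\delta_1$ the flux $\int bS_Bk\,dy$ equals $gU/\lambda$. In general it involves the mean trait of the cells of size $x$, which depends on $B$. The second step uses the fact that $k(y,x)$ is a function of $y$ times a function of $x$, and this no longer holds. We must therefore treat \eqref{eq:L}--\eqref{eq:U} as a coupled nonlinear system for $(b,B)$.

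In Section~\ref{sec:det} we prove uniqueness and stability for exponential growth, under Assumptions (V) and (K) below on $\rho$ and $\kappa$ (Theorem~\ref{th:det}). The main idea is a maximum principle for Laplace transforms on the real axis, with a barrier built from the unknown distribution $b$. Section~\ref{sec:stat} gives the minimax rate under the same assumptions (Theorem~\ref{th:stat}). Section~\ref{sec:gen} proves uniqueness for analytic $g$, without (V) and (K), when $B$ vanishes near zero (Theorem~\ref{th:gen}). The remaining restrictions are discussed in Section~\ref{sec:disc}.

\section{Uniqueness and stability in a deterministic setting}\label{sec:det}

In this section and the next, $g(x)=x$, so that $k(y,x)=\int(y/x)^{\lambda/v}\rho(dv)$. We fix $v_0\in(0,1]$ and $\pi_0\in(\frac12,1]$, and make two assumptions.
\begin{itemize}
\item[(V)] $\rho([v_0,2])=1$ and $\rho([1,2])\ge\pi_0$.
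\item[(K)] For some integer $r\ge0$, the distributional derivative $\kappa^{(r)}$ is a finite signed measure with an atom at $z_0$.
\end{itemize}
After a change of time unit, (V) holds for some $v_0,\pi_0$ as soon as more than half of the newborn cells have at least half the maximal rate. Assumption (K) holds with $r=0$ for equal division and for every finitely supported kernel. It holds with $r=1$ for a uniform or truncated Gaussian law on $[z_0,1-z_0]$.

We fix $\kappa$ and $A,R>0$. Let $\Sc$ be the set of all $(\rho,B,\lambda,b)$ such that $\rho$ satisfies (V), $(B,\lambda,b)$ is a steady state for $\rho$, and
$$B\le R\ \text{ on }[0,A],\qquad\int yb(y)\,dy\le R .$$
For $s>0$, let $\Sc^s$ be the subset where $\|B\|_{C^s([0,A])}\le R$. For a complex neighbourhood $\Omega$ of $[0,A]$, let $\Sc^\Omega$ be the subset where $B|_{[0,A]}$ extends holomorphically to $\Omega$ with modulus at most $R$. No regularity is required beyond $A$. For two elements of $\Sc$, indexed by $1$ and $2$, the distance between the data is
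$$\Delta=\sup_{x>0}\Big|\int_0^x(U_1-U_2)\Big|+|\lambda_1-\lambda_2|+W_1(\rho_1,\rho_2),$$
where $W_1$ is the Wasserstein distance. Finally, $J\subset(0,A)$ is a compact interval of positive length.

\begin{theorem}\label{th:det}
Let $g(x)=x$, let $\kappa$ satisfy {\rm(K)}, and consider two elements of $\Sc$.
\begin{enumerate}
\item[(i)] If $\Delta=0$, then $B_1=B_2$ almost everywhere on $(0,\infty)$.
\item[(ii)] If both belong to $\Sc^s$ and $\Delta\le\eps$ with $\eps\in(0,\frac12]$, then $\sup_J|B_1-B_2|\le C(\log\frac1\eps)^{-s}$.
\item[(iii)] If both belong to $\Sc^\Omega$, then $\sup_J|B_1-B_2|\le C\Delta^c$.
\end{enumerate}
The constants $C,c>0$ depend only on $v_0,\pi_0,\kappa,A,R,J$, and on $s$ or $\Omega$.
\end{theorem}

Since $A$ and $R$ are arbitrary, (i) applies to all division rates which are bounded near zero. The exponent $s$ in (ii) is optimal for large $R$, by Proposition~\ref{prop:low} below.

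\begin{remark}
For $\rho=\delta_1$ and $\kappa=\delta_{1/2}$, uniqueness alone can be read from the convolution identity of~\cite{DOR} and Titchmarsh's theorem~\cite{Tit}, and we claim no novelty for it. Even there, the non-vanishing hypothesis of~\cite{DOR} may fail. Indeed, by \eqref{eq:L} the Fourier transform $\Phi$ of $yb(y)$ satisfies $\Phi(2\xi)=\Phi(\xi)\int e^{i\xi a}f_B(a)da$, so it has zeros when $f_B$ is uniform. Theorem~\ref{th:det} makes no hypothesis of this kind.
\end{remark}

\subsection{Notation and preliminary lemmas}

We write $\tilde\phi(p)=\int_0^\infty e^{-px}\phi(x)dx$. The letters $C,c$ denote positive constants which may change from line to line and are uniform over the class considered. We order the two elements so that $\lambda_1\le\lambda_2$, write $f_i=f_{B_i}$ and $S_i=S_{B_i}$, and set
$$\gamma=1+\lambda_1/2\in(1,2],\qquad\GG_i(y)=y^\gamma b_i(y).$$
The exponents $\lambda_i/v$ lie in $[\gamma-1,2/v_0]$, so that
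\begin{equation}\label{eq:kb}
k_i(y,x)+x|\p_xk_i(y,x)|\le C(y/x)^{\gamma-1}.
\end{equation}
Let $\GG,f,S$ be the averages of $\GG_i,f_i,S_i$ over $i=1,2$, and let
$$h=f_1-f_2,\qquad H=S_1-S_2,\qquad\DD=\GG_1-\GG_2,\qquad\WW=x^\gamma(\LL_1-\LL_2).$$
Note that $\tilde H=-\tilde h/p$. We fix $\zeta\in(0,\frac13]$ so small that
\begin{equation}\label{eq:zeta}
c_*:=\pi_0\frac{1-2\zeta}{1-\zeta}-(1-\pi_0)(1-\zeta)^{-1-2/v_0}>0,
\end{equation}
which is possible because $\pi_0>1/2$. The barrier $V$ is defined by
$$\Gamma(p)=\int_0^\infty e^{-py}\frac{\GG(y)}y\,dy=\int_p^\infty\tG,\qquad\mu=-\frac{\Gamma'}\Gamma=\frac{\tG}\Gamma,\qquad V=\Gamma^{-\zeta}.$$
As the Laplace transform of a nonnegative function, $\Gamma$ is decreasing and log-convex. Thus $\mu$ is nonincreasing and $V$ is increasing.

We begin with two classical facts.

\begin{lemma}\label{lem:ca}
{\rm(a)} Let $F$ be holomorphic in the right half-plane, and let $m>0$, $D\ge1$. Assume that $|F|\le m$ on $(0,\infty)$ and $|F(\xi)|\le me^D$ for $|\arg\xi|\le\pi/3$. Then, for $p>0$, $|\xi|\le p/2$ and $j\ge0$,
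$$|F(p+\xi)|\le m\,e^{3D|\xi|/(2p)},\qquad|F^{(j)}(p)|\le C_j\,m\,(D/p)^j .$$
{\rm(b)} If $\phi\in L^1(0,\infty)$ and $e^{ap}\tilde\phi(p)$ is bounded for $p>0$, then $\phi=0$ a.e.\ on $(0,a)$.
\end{lemma}

\begin{proof}
(a) The three lines theorem in the variable $\log\xi$ gives $|F(\xi)|\le me^{3D|\arg\xi|/\pi}$ in the sector, and $|\arg(p+\xi)|\le\pi|\xi|/(2p)$. For the derivatives, use Cauchy's inequality with radius $p/(2D)$.

(b) The entire function $e^{a\xi}\int_0^ae^{-\xi t}\phi(t)dt$ has exponential type. It is bounded in the closed left half-plane and on the positive axis, hence everywhere by the Phragm\'en--Lindel\"of principle. It tends to $0$ at $-\infty$, so it vanishes identically.
\end{proof}

The next lemma expresses that very small newborn cells are very rare.

\begin{lemma}\label{lem:G}
We have $\Gamma(0)\le C$, $\Gamma(p)\ge ce^{-Rp}$, $\mu(1)\le C$, $\tilde f_i(p)\le C/p$ and $|\tilde f_i'(p)|\le C/p^2$. There are constants $c_1>0$ and $p_1>1$ such that
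\begin{equation}\label{eq:flat}
p\mu(p)\ge c_1\log p,\qquad\Gamma(tp)\le t^{-c_1\log p}\,\Gamma(p)\qquad(p\ge p_1,\ t\ge1).
\end{equation}
In particular $\Gamma(p)\le C_Np^{-N}$ for every $N\geq 0$.
\end{lemma}

\begin{proof}
The bounds on $\tilde f_i$ and $\tilde f_i'$ follow from $f_i\le R$ on $[0,A]$ and $\int f_i=1$. Clearly $\Gamma(0)\le2+R$ and $\tG(1)\le C$. By \eqref{eq:L}, $\LL_i\le2R$ on $[0,A]$, so $\int_0^tb_i\le4Rt/z_0$ for $t\le z_0A$. Also $\int_R^\infty b_i\le1$. Hence $b_i$ gives mass at least $1/2$ to a fixed interval $[t,R]$ with $t>0$. This bounds $\Gamma$ from below and $\mu(1)$ from above.

By \eqref{eq:L} and \eqref{eq:kb},
$$\int e^{-py/z_0}y^{\gamma-1}b_i(y)dy\le2\int e^{-px}x^{\gamma-1}\LL_i(x)dx\le C\tilde f_i(p)\int e^{-py}y^{\gamma-1}b_i(y)dy .$$
Thus $\Gamma(p/z_0)\le C\Gamma(p)/p$, and $p\mu(p)/z_0\ge\int_p^{p/z_0}\mu\ge\log(p/C)$. This is the first part of \eqref{eq:flat}. The second follows by integration over $[p,tp]$.
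\end{proof}

The role played in~\cite{DOR} by a product of Fourier transforms is taken here by the bilinear forms
$$\Lambda_\theta[\psi,\phi](p)=\iint e^{-p(y+a)}\Big(1+\frac ay\Big)^\theta\psi(y)\phi(a)\,dy\,da,\qquad-2/v_0\le\theta\le1 .$$
They converge absolutely for $p>0$ when $\psi(y)/y$ is integrable and $\phi$ is bounded or integrable.

\begin{lemma}\label{lem:form}
Let $\psi,\phi$ be such real functions, and let $p>0$.
\begin{enumerate}
\item[(a)] If $\phi\ge0$, then $|\Lambda_\theta[\psi,\phi](p)-\tilde\psi(p)\tilde\phi(p)|\le C|\tilde\phi'(p)|\int_p^\infty|\tilde\psi|$.
\end{enumerate}
In {\rm(b)--(d)}, assume that $|\tilde\phi|\le V$ on $[p,\infty)$.
\begin{enumerate}
\item[(b)] If $\theta<0$, then $|\Lambda_\theta[\GG,\phi](p)|\le(1-\zeta)^{\theta-1}\mu(p)\Gamma(p)^{1-\zeta}$.
\item[(c)] If $\theta\ge0$ and $|\tilde\phi'|\le DV$ on $[p,\infty)$, then $|\Lambda_\theta[\GG,\phi](p)|\le(\mu(p)+2D)\Gamma(p)^{1-\zeta}$.
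\item[(d)] If $\theta\ge0$ and $\tilde\phi(p)=V(p)$, then $\Lambda_\theta[\GG,\phi](p)\ge\frac{1-2\zeta}{1-\zeta}\mu(p)\Gamma(p)^{1-\zeta}$.
\end{enumerate}
\end{lemma}

Part (d) is a weighted form of the positive maximum principle for generators of subordinators. It reflects the fact that $(1+t)^\theta$ is a Bernstein function for $0\le\theta\le1$, see~\cite{SSV}.

\begin{proof}
For $0\le\theta\le1$ there is a positive measure $\nu_\theta$ of mass $\theta$ on $[0,1]$ such that
\begin{equation}\label{eq:beta}
\Big(1+\frac ay\Big)^\theta=1+\int\frac a{y+\tau a}\,\nu_\theta(d\tau)=1+\int\!\!\int_0^\infty ae^{-t(y+\tau a)}dt\,\nu_\theta(d\tau).
\end{equation}
Indeed, take $\nu_0=0$, $\nu_1=\delta_0$, and otherwise $\theta$ times the Beta$(1-\theta,1+\theta)$ law. The identity follows by comparing power series in $a/y$ and by analytic continuation.

(a) By \eqref{eq:beta}, $(1+1/y)^\theta=1+\tilde Q_\theta(y)$ with $0\le Q_\theta\le1$ when $0\le\theta\le1$. Multiplication by $(1+1/y)^{-1}=1-1/(1+y)$ gives the same representation for $\theta-1$, with $Q_{\theta-1}=Q_\theta-e^{-t}-e^{-t}\star Q_\theta$. So it holds in the whole range of $\theta$, with $|Q_\theta|\le C$. The difference to be bounded equals
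$$\int_0^\infty\tilde\psi(p+t)\int_0^\infty aQ_\theta(at)e^{-pa}\phi(a)\,da\,dt,$$
and (a) follows.

(b) Let $Y$ have density $e^{-py}\GG(y)/(y\Gamma(p))$ and distribution function $F$, so that $\E Y=\mu(p)$. Let $X$ be an independent Gamma variable of shape $-\theta$. Then $(1+a/y)^\theta=\E e^{-aX/y}$, and
$$\Lambda_\theta[\GG,\phi](p)=\Gamma(p)\,\E\big[Y\tilde\phi(p+X/Y)\big].$$
Since $\Gamma(p+t/y)=\Gamma(p)\E e^{-tY/y}\ge\Gamma(p)e^{-t}F(y)$, its modulus is at most
$$\Gamma(p)^{1-\zeta}\,\E[e^{\zeta X}]\,\E[YF(Y)^{-\zeta}].$$
We have $\E e^{\zeta X}=(1-\zeta)^\theta$. As $F^{-\zeta}$ is nonincreasing and $F(Y)$ is uniform, Chebyshev's association inequality bounds the last factor by $\mu(p)/(1-\zeta)$.

(c) By \eqref{eq:beta},
\begin{equation}\label{eq:rep}
\Lambda_\theta[\GG,\phi](p)=\tG(p)\tilde\phi(p)-\int\!\!\int_0^\infty\tG(p+t)\,\tilde\phi'(p+\tau t)\,dt\,\nu_\theta(d\tau).
\end{equation}
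We conclude using $V(p+\tau t)\le V(p+t)$ and $\int_p^\infty\tG V=\Gamma(p)^{1-\zeta}/(1-\zeta)$.

(d) The function $\varphi=V-\tilde\phi$ satisfies $\varphi(p)=0$ and $0\le\varphi\le2V$ on $[p,\infty)$. For $\tau>0$, since $\tG V\to0$ at infinity,
$$\int_0^\infty\tG(p+t)\varphi'(p+\tau t)dt=-\frac1\tau\int_0^\infty\tG'(p+t)\varphi(p+\tau t)dt\ge0 .$$
For $\tau=0$ the left side is nonnegative because $\varphi'(p)\ge0$. We therefore obtain a lower bound by replacing $\tilde\phi'$ with $V'$ in \eqref{eq:rep}. As $V'(p+\tau t)\le\zeta\mu(p)V(p+t)$, this lower bound is at least $(1-\frac\zeta{1-\zeta})\mu(p)\Gamma(p)^{1-\zeta}$.
\end{proof}

\subsection{Stability of the Laplace transform of $f_B$}

\begin{prop}\label{prop:main}
Assume {\rm(K)}. There is a constant $C_0$ with the following property. For every $\delta\in(0,1)$ there is $\eps_\delta\in(0,1)$ such that, for $0<\eps\le\eps_\delta$, any two elements of $\Sc$ with $\Delta\le\eps$ satisfy
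$$|\tilde h(p)|\le C_0\,\eps^{\zeta/2}e^{(1+R)p}\qquad\text{for all }p\ge\delta\log(1/\eps).$$
\end{prop}

\begin{proof}
Set $\ell=\log(1/\eps)$, $P=\delta\ell$ and
$$\eta=\min\Big(1,\frac{c_1}{8(r+1)}\Big),\qquad\omega(\xi)=\exp\big(-P(P/\xi)^\eta\big),\qquad m=\sup_{p>0}\frac{\omega(p)|\tilde h(p)|}{V(p)}.$$
The function $\omega$ is increasing on $(0,\infty)$. It is holomorphic and bounded by $1$ in the right half-plane. For $p\ge P$ we have $1/\omega(p)\le e^p$ and $V(p)\le Ce^{Rp}$, so it is enough to show that $m\le\eps^{\zeta/2}$.

We assume $m>\eps^{\zeta/2}$ and reach a contradiction for small $\eps$. From now on, the constants and the meaning of ``small'' may depend on $\delta$.

\medskip
\noindent{\it First step. Equations for the differences.}

Let $\theta(v)=\gamma-\lambda_1/v$. Then $\theta(v)\in[-2/v_0,1]$ on $[v_0,2]$, and $\theta(v)\ge0$ on $[1,2]$. Define
$$\Lambda^\LL=\int\Lambda_{\theta(v)}\,\rho_1(dv),\qquad\Lambda^U=\int\frac{\lambda_1}v\Lambda_{\theta(v)}\,\rho_1(dv).$$
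By \eqref{eq:L} and \eqref{eq:U}, the Laplace transforms of $x^\gamma\LL_1$ and $x^{\gamma+1}U_1$ are $\Lambda^\LL[\GG_1,f_1]$ and $\Lambda^U[\GG_1,S_1]$.

The functions $t^{\lambda/v}$ and $\frac\lambda vt^{\lambda/v}$ are Lipschitz in $(\lambda,v)\in[v_0,2]^2$, uniformly in $t\in(0,1]$. Hence $|k_1-k_2|+x|\p_x(k_1-k_2)|\le C\eps$. The same two formulae therefore hold for the index $2$, up to errors $O(\eps)$ uniformly in $p\ge1$. An integration by parts also gives $|\int x^{\gamma+1}e^{-px}(U_1-U_2)dx|\le C\eps$. By bilinearity,
\begin{align}
\Lambda^\LL[\DD,f]+\Lambda^\LL[\GG,h]&=\tW+E_1,\label{eq:dL}\\
\Lambda^U[\DD,S]+\Lambda^U[\GG,H]&=E_2,\label{eq:dU}
\end{align}
with $|E_j(p)|\le C\eps$ for $p\ge1$. By \eqref{eq:kb}, for $p\ge1$ each of the other five terms is bounded by
$$C\iint e^{-p(y+a)}(1+a/y)\,\GG(y)(f+S)(a)\,dy\,da\le C(\tG(p)+\Gamma(p))\le C\Gamma(p).$$
Lemma~\ref{lem:G} now gives
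\begin{equation}\label{eq:E}
|E_j(p)|\le C\min(\eps,\Gamma(p))\le C\eps^{\zeta/2}\Gamma(p)^{1-\zeta/2}\le Cm\,p^{-2}\,\Gamma(p)^{1-\zeta}\qquad(p\ge1).
\end{equation}
Lastly, the second equation in \eqref{eq:L} gives
\begin{equation}\label{eq:db}
\tD(p)=2\int z^\gamma\,\tW(zp)\,\kappa(dz).
\end{equation}

\medskip
\noindent{\it Second step. The extremal point.}

The quotient defining $m$ tends to $0$ at $0$ and at infinity, so it reaches its maximum at some $q>0$. Since $|\tilde h|/V\le C$, we have $\omega(q)\ge cm\ge\eps$. This means that
\begin{equation}\label{eq:q}
P(P/q)^\eta\le\ell,\qquad\text{that is,}\qquad q\ge\delta^{1+1/\eta}\ell .
\end{equation}
In particular $q\ge p_1$ for small $\eps$. We introduce the decreasing functions
$$\sigma(p)=\mu(p)+\frac\ell p,\qquad Z(p)=\frac{\sigma(p)\Gamma(p)^{1-\zeta}}{\omega(p)}.$$
For $p\ge q$ and $t\ge1$, \eqref{eq:flat} and \eqref{eq:E} yield
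\begin{equation}\label{eq:Z}
Z(tp)\le t^{-\frac23c_1\log q}Z(p),\qquad|E_j(p)|\le Cm\,Z(p)/p,\qquad\tG(p)\le CZ(p).
\end{equation}
We also claim that
\begin{equation}\label{eq:gain}
Z(3q/2)\le\ell^{-r-1}Z(q).
\end{equation}
If $q^\eta\ge\sqrt\ell$, then \eqref{eq:Z} bounds the ratio by $q^{-c_1/4}$, which is at most $\ell^{-r-1}$ by the choice of $\eta$. Otherwise the ratio is at most
$$\frac{\omega(q)}{\omega(3q/2)}=\exp\big(-(1-(2/3)^\eta)P^{1+\eta}q^{-\eta}\big)\le e^{-c\sqrt\ell},$$
and \eqref{eq:gain} again holds for small $\eps$.

\medskip
\noindent{\it Third step. A bound on the derivative of $\tilde h$.}

Fix $p\ge q$ and consider
$$F(\xi)=\omega(\xi)\,\tilde h(\xi)\,\Gamma(p)^\zeta e^{-\zeta\mu(p)(\xi-p)}.$$
The convex function $\log\Gamma$ lies above its tangent at $p$, so $|F(\xi)|\le|\omega(\xi)\tilde h(\xi)|\,\Gamma(\re\xi)^\zeta$. Thus $|F|\le m$ on $(0,\infty)$, and $|F|\le C\le me^\ell$ in the right half-plane. Lemma~\ref{lem:ca}(a) gives $|F'(p)|\le Cm\ell/p$. By \eqref{eq:q}, $0\le\omega'(p)/\omega(p)\le\ell/p$. Expanding $F'(p)$, we find
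$$|\tilde h'(p)|\le Cm\,\sigma(p)V(p)/\omega(p)\qquad(p\ge q).$$
Since $\tilde H=-\tilde h/p$, it follows by monotonicity that, on $[p,\infty)$,
$$|\tilde H|\le\frac m{p\,\omega(p)}V,\qquad|\tilde H'|\le\frac{Cm\,\sigma(p)}{p\,\omega(p)}V .$$
Lemma~\ref{lem:form}(b) and (c) then give
\begin{equation}\label{eq:GH}
p\,|\Lambda^U[\GG,H](p)|\le CmZ(p)\qquad(p\ge q).
\end{equation}

\medskip
\noindent{\it Fourth step. The sizes at birth.}

For $p\ge q$ we have $p\tilde S(p)=1-\tilde f(p)\ge1/2$ and $|\tilde S'(p)|\le p^{-2}$. We apply Lemma~\ref{lem:form}(a) to the first term of \eqref{eq:dU}, and use \eqref{eq:Z} and \eqref{eq:GH} for the others:
$$|\tD(p)|\le CmZ(p)+\frac Cp\int_p^\infty|\tD| .$$
The number $\Theta=\sup_{p\ge q}|\tD(p)|/Z(p)$ is finite, because $|\tD|\le2\tG\le CZ$. By \eqref{eq:Z}, $\int_p^\infty Z\le CpZ(p)/\log q$. Hence $\Theta\le Cm+C\Theta/\log q$, and for small $\eps$
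\begin{equation}\label{eq:D}
|\tD(p)|\le CmZ(p)\qquad(p\ge q).
\end{equation}
Lemma~\ref{lem:form}(a) and the bounds on $\tilde f,\tilde f'$ in Lemma~\ref{lem:G} now give
\begin{equation}\label{eq:Df}
|\Lambda^\LL[\DD,f](q)|\le CmZ(q)/q .
\end{equation}

\medskip
\noindent{\it Fifth step. The sizes at division.}

Put $\kappa_0=2z^\gamma\kappa$ and $\kappa_{j+1}=-(z\kappa_j)'$. By (K), the derivatives $\kappa^{(j)}$ with $j<r$ are bounded functions. Hence $\kappa_r$ is a measure on $[z_0,1-z_0]$ with $|\kappa_r(\{z_0\})|\ge c$ and $|\kappa_r|\le C\sum_{j\le r}|\kappa^{(j)}|$, uniformly in $\gamma$. By dominated convergence we can fix $N$, depending only on $\kappa$, such that
\begin{equation}\label{eq:N}
\int_{z>z_0}(z_0/z)^N|\kappa_r|(dz)\le\tfrac12|\kappa_r(\{z_0\})| .
\end{equation}

Let $p\ge q$. The function $\xi\mapsto\tD(3p/2+\xi)$ is bounded by $CmZ(3p/2)$ on $(0,\infty)$, by \eqref{eq:D}. It is bounded by $2\tG(3p/2)\le CZ(3p/2)$ in the right half-plane. We apply Lemma~\ref{lem:ca}(a) with $D=\ell$, at the point $p/z_0-3p/2\ge p/2$. Together with \eqref{eq:db}, this gives
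$$\Big|\int\tW(zp/z_0)\,\kappa_r(dz)\Big|=\big|\big((p\p_p)^r\tD\big)(p/z_0)\big|\le C\ell^rm\,Z(3p/2).$$
The number $\Theta'=\sup_{p\ge q}p^N|\tW(p)|$ is finite, because $|\tW|\le C\Gamma$. For small $\eps$, the function $p^NZ(3p/2)$ is nonincreasing on $[q,\infty)$, by \eqref{eq:Z}. Isolating the atom at $z_0$ and using \eqref{eq:N}, we obtain
$$\Theta'\le C\ell^rm\,q^NZ(3q/2)+\Theta'/2 .$$
With \eqref{eq:gain}, this yields
\begin{equation}\label{eq:W}
|\tW(q)|\le CmZ(q)/\ell .
\end{equation}

\medskip
\noindent{\it Sixth step. The maximum principle.}

We insert \eqref{eq:Z}, \eqref{eq:Df} and \eqref{eq:W} in \eqref{eq:dL}. Since $q\ge c\ell$,
$$|\Lambda^\LL[\GG,h](q)|\le CmZ(q)/\ell .$$
On the other hand, for a suitable sign the function $\phi=\pm\omega(q)h/m$ satisfies $\tilde\phi(q)=V(q)$. As $\omega$ is increasing, $|\tilde\phi|\le V$ on $[q,\infty)$. We use Lemma~\ref{lem:form}(d) on the set where $\theta(v)\ge0$, which has $\rho_1$-measure at least $\pi_0$, and Lemma~\ref{lem:form}(b) on its complement. By \eqref{eq:zeta},
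$$|\Lambda^\LL[\GG,h](q)|\ge c_*\,m\,\mu(q)\Gamma(q)^{1-\zeta}/\omega(q).$$
Comparing the two bounds and using \eqref{eq:flat},
$$c_*\le\frac{C\sigma(q)}{\ell\mu(q)}=\frac C\ell+\frac C{q\mu(q)}\le\frac C\ell+\frac C{\log q}.$$
By \eqref{eq:q}, the right side tends to $0$ with $\eps$, uniformly over $\Sc$. This is the desired contradiction.
\end{proof}

\subsection{Inversion of the Laplace transform}

It remains to pass from $\tilde h$ to $h$. This is a Hausdorff moment problem, whose logarithmic stability is classical~\cite{Tal}. We need a local version which uses only moments of high order.

\begin{lemma}\label{lem:inv}
Let $\int_0^\infty e^{-a}|\phi(a)|da\le1$ and $\|\phi\|_{C^s([0,A])}\le1$. Then, for every integer $M\ge1$,
$$\sup_J|\phi|\le CM^{-s}+e^{CM}\max_{M\le p\le CM}|\tilde\phi(p)| .$$
If $\phi|_{[0,A]}$ is instead holomorphic and bounded by $1$ in a fixed complex neighbourhood of $[0,A]$, then $M^{-s}$ may be replaced by $e^{-cM}$.
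\end{lemma}

\begin{proof}
We may assume that $M$ is large. Write $t=e^{-a}=(1+\cos\vartheta)/2$, $\psi(t)=\phi(a)$ and $\Psi(t)=\sqrt{t(1-t)}\,\psi(t)$. Then $\int_0^1t^j\psi\,dt=\tilde\phi(j+1)$ and $\int_0^\pi|\Psi|d\vartheta\le1$. Let $t_0$ and $\vartheta_0$ correspond to a point of $J$.

Fix an integer $d\ge e^A$ and put $D=(d+2)M$. Let $\chi$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define two polynomials in $t$:
$$Q(t)=\Big[\frac t{t_0}\Big(1-\frac{t-t_0}{d\,t_0}\Big)^d\Big]^M,\qquad K(t)=\frac1\pi\sum_{j\in\mathbb Z}\chi(j/D)\cos(j\vartheta)\cos(j\vartheta_0).$$
We have $Q(t_0)=1$ and $0\le Q(t)\le(\frac t{t_0}e^{1-t/t_0})^M\le1$ on $[0,1]$. Integration against $K\,d\vartheta$ evaluates polynomials of degree at most $D$ at $t_0$. Poisson's summation formula gives $|K|\le CD(1+D|\vartheta-\vartheta_0|)^{-s-2}$ (take $s=1$ in the holomorphic case). If $\Pi$ is a Taylor polynomial of $\Psi$ at $t_0$ of degree at most $M$, then
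$$\Psi(t_0)=\int_0^\pi\Pi QK\,d\vartheta=\int_0^1\psi QK\,dt-\int_0^\pi(\Psi-\Pi)QK\,d\vartheta .$$
The polynomial $QK$ has degree at most $3D$ and is bounded by $CD$ on $[0,1]$. Expanding it in Chebyshev polynomials shows that the moduli of its coefficients sum to at most $e^{CM}$. It is divisible by $t^M$, so the first integral on the right is at most $e^{CM}\max_{M\le p\le3D+1}|\tilde\phi(p)|$.

In the H\"older case, take $\Pi$ of degree $\lceil s\rceil-1$. In a fixed neighbourhood of $\vartheta_0$ we have $|\Psi-\Pi|\le C|\vartheta-\vartheta_0|^s$, and outside it $|K|\le CD^{-s-1}$. The last integral is thus $O(M^{-s})$.

In the holomorphic case, take $\Pi$ of degree $\lfloor c'M\rfloor$. In a fixed neighbourhood of $t_0$ we have $|\Psi-\Pi|\le C2^{-c'M}$. Outside it, $Q\le e^{-cM}$ and $|\Pi|\le C^{1+c'M}$. For $c'$ small enough, the last integral is exponentially small.
\end{proof}

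\begin{proof}[Proof of Theorem~\ref{th:det}]
If $\Delta=0$, we may take $\eps=e^{-p/\delta}$ in Proposition~\ref{prop:main} for all large $p$. This gives $|\tilde h(p)|\le C_0\exp(-(\frac\zeta{2\delta}-1-R)p)$. Since $\delta$ is arbitrary, Lemma~\ref{lem:ca}(b) shows that $h=0$, which proves (i).

For (ii), the functions $h$ and $H$ are bounded in $C^s([0,A])$. We apply Lemma~\ref{lem:inv} to fixed multiples of them, with $M=\lceil\delta\log(1/\eps)\rceil$. For $\eps\le\eps_\delta$,
$$\sup_J(|h|+|H|)\le CM^{-s}+C\eps^{\zeta/2}e^{C'M},$$
where $C'\ge1$ does not depend on $\delta$. With $\delta=\zeta/(4C')$, the last term is $O(\eps^{\zeta/4})$. We conclude using $B_1-B_2=h/S_1-f_2H/(S_1S_2)$ and $S_i\ge e^{-RA}$ on $J$. For $\eps>\eps_\delta$ the bound follows from $B_i\le R$. The proof of (iii) is the same, with $e^{-cM}$ in place of $M^{-s}$.
\end{proof}

\section{Statistical setting: estimation procedure and optimal rate}\label{sec:stat}

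We now fix $\rho$, and denote by $\Sc^s_\rho$ and $\Sc^\Omega_\rho$ the corresponding subclasses. We observe independent sizes $X_1,\dots,X_n$ with density $U$. Estimators may use $\rho$, $\kappa$ and the true value of $\lambda$.

\begin{theorem}\label{th:stat}
Let $g(x)=x$ and assume {\rm(V)} and {\rm(K)}. Let $s>0$, and let $R$ be large enough, depending on $s,A,J,\kappa$. Then, for all large $n$,
$$c\,(\log n)^{-s}\le\inf_{\widehat B_n}\ \sup_{\Sc^s_\rho}\ \E\sup_J|\widehat B_n-B|\le C\,(\log n)^{-s}.$$
The upper bound holds for every $R$. Over $\Sc^\Omega_\rho$, the minimax risk is at most $Cn^{-c}$ for some $c>0$.
\end{theorem}

\subsection{The estimator and its risk}

Let $F_n$ be the empirical distribution function. Among the elements of the class which have the given $\lambda$, fix a sequence whose size distributions are dense in $L^1$ among those of all such elements. Select the first term for which $\sup_x|\int_0^xU-F_n(x)|$ exceeds its infimum by less than $1/n$. Let $\widehat B_n$ be its division rate.

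Let $D_n$ be the Kolmogorov distance between $F_n$ and the true distribution function. The selected element and the true one satisfy $\Delta\le2D_n+1/n$. The Dvoretzky--Kiefer--Wolfowitz inequality states that $\mathbb P(D_n>t)\le2e^{-2nt^2}$, see~\cite{Mas}. So $\Delta\le3n^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt n}$, on which the loss is at most $R$. Theorem~\ref{th:det}(ii) and (iii) give the two upper bounds.

\subsection{Dependence of the steady state on $f_B$}

For the lower bound we need two division rates with nearly the same $U$ and \emph{exactly} the same $\lambda$. As $\lambda$ in general depends on $B$, we first study perturbations of a fixed steady state.

Choose $d>0$ with $J+[-6d,6d]\subset(0,A)$. Let $f_\infty$ be a smooth probability density supported in $[2d,A+3d]$ and positive in the interior. Set $[a_1,a_2]=[d,A+4d]$, and let $I$ be as in Lemma~\ref{lem:ex}. The operators $T_{f,\lambda}$ of \eqref{eq:T} act on $L^1(I)$ when $f$ is supported in $[a_1,a_2]$.

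\begin{lemma}\label{lem:pert}
Let $f,\bar f$ be probability densities on $[a_1,a_2]$, close enough to $f_\infty$ in $L^1$. Let $(\lambda,b)$ and $(\bar\lambda,\bar b)$ be associated steady states supported in $I$. Then
$$|\lambda-\bar\lambda|+\|b-\bar b\|_1\le C\|T_{\bar f-f,\lambda}\,b\|_1\le C\|\bar f-f\|_1 .$$
\end{lemma}

\begin{proof}
The second inequality is immediate. Write $T=T_{\bar f,\bar\lambda}$. We start with the usual distortion bound for transfer operators~\cite{Bow}. By \eqref{eq:T}, if $\log\phi$ is $K$-Lipschitz on $I$, then $\log T^*\phi$ is $((1-z_0)K+C)$-Lipschitz. The functions $\log T^{*i}1$ are therefore uniformly Lipschitz. Since $\int\bar b\,T^{*i}1=\int\bar b$, we get
\begin{equation}\label{eq:dist}
c\le T^{*i}1\le C\quad\text{on }I,\qquad i\ge0 .
\end{equation}

We have $Tb-b=e+e'$, where $e=T_{\bar f-f,\lambda}b$ and $e'=(T_{\bar f,\bar\lambda}-T_{\bar f,\lambda})b$. Since $-\p_\lambda k(y,y+a)\ge c$ on $I\times[a_1,a_2]$, the function $e'$ has constant sign and $\|e'\|_1\ge c|\lambda-\bar\lambda|$. The sums $\sum_{i<j}\int T^i(e+e')=\int T^jb-2$ are bounded in $j$. Dividing by $j$, letting $j\to\infty$ and using \eqref{eq:dist}, we obtain $\|e'\|_1\le C\|e\|_1$. This proves the bound on $|\lambda-\bar\lambda|$.

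Let $T_\infty$ be the operator associated with $f_\infty$. It maps $L^1(I)$ boundedly into $C^1$, so it is compact on $L^1(I)$. We claim that it has no nonzero fixed point $\psi$ with $\int\psi=0$. If $\psi$ is fixed, then $w=T_\infty|\psi|-|\psi|\ge0$, and the sums $\sum_{i<j}\int T_\infty^iw$ are bounded. By \eqref{eq:dist}, $w=0$. So $\psi^+$ and $\psi^-$ are fixed points, and in particular continuous.

Choose $a_*$ with $f_\infty(a_*)>0$. If $y$ is in the support of a nonnegative fixed point, then \eqref{eq:L} shows that this fixed point is positive at $z_0(y+a_*)$. By iteration its support contains $y_*=z_0a_*/(1-z_0)$, and it is therefore positive at $y_*$. This cannot hold for both $\psi^+$ and $\psi^-$, which proves the claim.

By compactness, $\|\psi\|_1\le C\|\psi-T_\infty\psi\|_1$ whenever $\int\psi=0$. The bound already proved for the Malthus parameter gives $\|T-T_\infty\|\le C\|\bar f-f_\infty\|_1$, so the same inequality holds for $T$, with a larger constant. We apply it to $\psi=b-\bar b$, for which $T\psi-\psi=e+e'$.
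\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:low}
Let $g(x)=x$, assume {\rm(V)}, and let $R$ be large enough. For every large integer $j$ there are two elements of $\Sc^s_\rho$ such that
$$\lambda_1=\lambda_2,\qquad\|U_1-U_2\|_1\le Ce^{-j},\qquad\sup_J|B_1-B_2|\ge cj^{-s}.$$
\end{prop}

\begin{proof}
{\it First step. A family of oscillating densities.}

We use the cut-off functions of Ehrenpreis, see \cite{Hor}, Section~1.4. Let $\Phi$ be a smooth even probability density supported in $[-d,d]$, and let $\Phi_j$ be the $j$-fold convolution of $j\Phi(j\,\cdot)$. Then $\Phi_j$ is supported in $[-d,d]$ and tends to $\delta_0$. Placing one derivative on each of $i$ factors gives $\|\Phi_j^{(i)}\|_1\le(Cj)^i$ for $i\le j$.

Let $\chi$ be smooth, equal to $1$ on $J+[-d,d]$ and supported in $J+[-2d,2d]$. With $\xi=Dj$, where $D\ge1$ is fixed below, and $\varphi\in\mathbb R$, set
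$$f_j=f_\infty\star\Phi_j,\quad\chi_j=\chi\star\Phi_j,\quad H_\varphi(a)=\xi^{-s-1}\chi_j(a)\sin(\xi a+\varphi),\quad f_{j,\varphi}=f_j-H_\varphi' .$$
The functions $f_{j,\varphi}$ are bounded in $C^s$, independently of $j,\varphi,D$, and tend uniformly to $f_\infty$. Moreover $f_\infty\ge c$ on the support of $\chi_j$. For large $j$ they are therefore probability densities on $[a_1,a_2]$, whose survival functions are bounded below on $[0,A]$.

Let $(B_\varphi,\lambda_\varphi,b_\varphi)$ be the associated steady states supported in $I$, with size distributions $U_\varphi$. They belong to $\Sc^s_\rho$ if $R$ is large. Let $\lambda_j,b_j,U_j$ correspond in the same way to $f_j$.

\medskip
\noindent{\it Second step. The oscillation is almost invisible.}

The functions $f_j,\chi_j,\chi_j'$ satisfy bounds of the form $\|\psi^{(i)}\|_\infty\le C(Cj)^i$ for $i\le j$. For functions supported in a fixed compact subset of $(0,\infty)$, such bounds are preserved by products and by multiplication by $x^{\pm\alpha}$ with $\alpha$ bounded. They are also preserved by convolution with an integrable function of bounded norm, and by averages of dilations with ratio in $[z_0,1]$. Now
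$$\LL_j=\int x^{-\lambda_j/v}\big((y^{\lambda_j/v}b_j)\star f_j\big)\,\rho(dv).$$
So $\LL_j$, $b_j$ and $y^\alpha b_j$ satisfy these bounds, with constants independent of $D$. For $\psi\in\{\chi_j,\chi_j'\}$ and $0\le\alpha\le2/v_0$, $j$ integrations by parts give
$$\sup_x\Big|\int(x-a)^\alpha b_j(x-a)\psi(a)e^{\pm\mathrm i\xi a}da\Big|\le C(Cj/\xi)^j\le Ce^{-j},$$
once $D$ is fixed large enough. All supports being bounded and away from $0$, it follows that
$$\|T_{H_\varphi',\lambda_j}b_j\|_1+\Big\|\int b_j(y)H_\varphi(\cdot-y)\,\p_xk(y,\cdot)\,dy\Big\|_1\le Ce^{-j},$$
where $k$ is computed with $\lambda_j$. Lemma~\ref{lem:pert} gives $|\lambda_\varphi-\lambda_j|+\|b_\varphi-b_j\|_1\le Ce^{-j}$. By \eqref{eq:U}, we conclude that $\|U_\varphi-U_j\|_1\le Ce^{-j}$ for every $\varphi$.

\medskip
\noindent{\it Third step. Choice of the phase.}

By Lemma~\ref{lem:pert}, the function $\varphi\mapsto\lambda_\varphi-\lambda_{\varphi+\pi}$ is continuous. It takes opposite values at $0$ and $\pi$, so it vanishes at some $\varphi$. We select the steady states with phases $\varphi$ and $\varphi+\pi$. On $J$ we have $\chi_j=1$, and for large $j$ there is $a\in J$ with $\sin(\xi a+\varphi)=0$. At this point the two survival functions agree, while the densities differ by $2\xi^{-s}$. Hence $|B_\varphi(a)-B_{\varphi+\pi}(a)|\ge2(Dj)^{-s}$.
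\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:stat}]
We use Le Cam's two-point argument (\cite{Tsy}, Chapter~2), with $j=\lceil2\log n\rceil$ in Proposition~\ref{prop:low}. The two laws of the sample are at total variation distance at most $Cne^{-j}\le1/2$, and $\lambda$ is the same under both. By the triangle inequality, the sum of the two risks of any estimator is at least $\frac12\sup_J|B_1-B_2|\ge c(\log n)^{-s}$.
\end{proof}

\section{General growth laws}\label{sec:gen}

If cells must add a minimal size before they can divide, uniqueness needs neither exponential growth nor Assumptions (V) and (K).

\begin{theorem}\label{th:gen}
Let $g$ be positive and real-analytic on $(0,\infty)$, let $\rho$ have compact support in $(0,\infty)$, and let $z_0>0$. Consider two steady states with the same $(\lambda,g,\rho,\kappa)$, whose division rates vanish on some interval $[0,a_0]$ with $a_0>0$. If $U_1=U_2$, then $B_1=B_2$ almost everywhere.
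\end{theorem}

We use Titchmarsh's theorem in the following form: if two nonzero finite signed measures on $\mathbb R$ have supports bounded below, the minima of their supports add under convolution. It follows by truncation from the compactly supported case (\cite{Tit}; \cite{Hor}, Theorem~4.3.3). We also need an auxiliary version with an analytic weight. Its proof borrows from Wiman--Valiron theory~\cite{Hay} the idea of controlling all derivatives at a point of weighted maximum.

\begin{lemma}\label{lem:tit}
Let $b\ge0$ and $h$ be real integrable functions with $\min\supp b=y_0$ and $\min\supp h=a_*$. Let $K$ be real-analytic and positive near $(y_0,a_*)$. Then the function
$$w(x)=\int b(y)h(x-y)K(y,x-y)\,dy$$
does not vanish a.e.\ on any interval $(y_0+a_*,y_0+a_*+d)$ with $d>0$.
\end{lemma}

\begin{proof}
We translate so that $y_0=a_*=0$, and absorb $K(y,0)$ into $b$. Then $K(y,a)=1+\sum_{j\ge1}c_j(y)a^j$ near the origin, with $|c_j(y)|\le D^j$ for some $D$. Suppose that $w=0$ on $(0,d)$. We may take $d$ small, with $6Dd\le1$. We may also truncate $b$ and $h$ to $[0,d]$ and normalise $\|h\|_1=1$. Then $|\tilde w(p)|\le Ce^{-dp}$.

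By Lemma~\ref{lem:ca}(b), $|\tilde h(P)|=e^{-o(P)}$ along some sequence $P\to\infty$. Put
$$\tau=\frac d{3e},\qquad\omega(\xi)=\Big(\frac\xi Pe^{1-\xi/P}\Big)^{\tau P}.$$
Let $m$ be the maximum of $|\omega\tilde h|$ on $(0,\infty)$, reached at $q$. Then $m\ge|\tilde h(P)|$, while $\omega\le1$ and $|\tilde h|\le1$ on $(0,\infty)$. Hence $q/P\to1$ and $|\tilde h(q)|=e^{-o(q)}$.

For large $P$ we have $|\omega\tilde h|\le2^{\tau P}\le me^{\tau P}$ in the sector $|\arg\xi|\le\pi/3$. We also have $|\omega'/\omega|\le4\tau$ in the disc of centre $q$ and radius $q/2$. Lemma~\ref{lem:ca}(a) gives
$$|\tilde h(q+\xi)|\le|\tilde h(q)|\,e^{6\tau|\xi|}\qquad(|\xi|\le q/2).$$
For $1\le j\le3\tau q$, Cauchy's inequality with radius $j/(6\tau)$ yields $|\tilde h^{(j)}(q)|\le(2d)^j|\tilde h(q)|$. The same bound holds for $j>3\tau q$, because $|\tilde h^{(j)}(q)|\le d^j$ and $2^{-3\tau q}\le|\tilde h(q)|$. Therefore, in the identity
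$$\tilde w(q)=\int b(y)e^{-qy}\Big[\tilde h(q)+\sum_{j\ge1}(-1)^jc_j(y)\tilde h^{(j)}(q)\Big]dy,$$
the series has modulus at most $|\tilde h(q)|/2$. Since $b\ge0$ and $0\in\supp b$, we get $|\tilde w(q)|\ge\frac12\tilde b(q)|\tilde h(q)|=e^{-o(q)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Suppose that $h=f_1-f_2\ne0$. Let $a_*=\min\supp h$, $y_0=\min\supp b_1$ and $H=S_1-S_2$. By \eqref{eq:L}, both $b_i$ vanish on $(0,z_0a_0)$. Assume that $b_1=b_2$ on $(0,X)$ for some $X\ge z_0a_0$, and let $X'=X+z_0a_0$. Note that $X'\le\min(X/z_0,X+a_0)$.

In logarithmic variables, the second equation in \eqref{eq:L} is a convolution. Titchmarsh's theorem gives $\LL_1=\LL_2$ on $(0,X/z_0)$. Since $f_2=0$ on $(0,a_0)$, the first equation in \eqref{eq:L} then shows that
$$\int b_1(y)h(x-y)k(y,x)\,dy=0\qquad\text{for a.e. }x<X'.$$
The function $k$ is analytic and positive, so Lemma~\ref{lem:tit} gives $y_0+a_*\ge X'$.

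It follows that $b_1(y)H(x-y)=0$ for $x<X'$. Since $S_2=1$ on $[0,a_0]$, the equality $U_1=U_2$ reduces to
$$\int_X^x(b_1-b_2)(y)\,\p_xk(y,x)\,dy=0\qquad(X<x<X').$$
The kernel $\p_xk$ is smooth and does not vanish on the diagonal. Differentiating in $x$ and applying Gronwall's lemma, we obtain $b_1=b_2$ on $(0,X')$. By induction, $y_0+a_*\ge X'$ for arbitrarily large $X'$, which is impossible.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the assumptions of Theorem~\ref{th:det} or Theorem~\ref{th:gen}, unobserved growth rates and unequal division do not prevent the recovery of $B$ from sizes. In the setting of Theorem~\ref{th:stat}, they do not even change the order of the minimax risk over large H\"older balls, which is the same for every admissible pair $(\rho,\kappa)$. Theorem~\ref{th:det} also quantifies the effect of errors on $\lambda$ and $\rho$. The logarithmic rate is a worst case: for analytic rates, such as the example $B(a)=a^2$ simulated in~\cite{DOR}, a polynomial rate is attainable.

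\subsubsection*{Limits of the method}

We do not obtain a closed formula for $B$. The minimum distance estimator establishes a rate but is not an efficient algorithm, and the exponent in the analytic case is not optimised. As in~\cite{DOR}, the sample is assumed independent and the population steady; we do not prove convergence to a steady state. For non-exponential growth we prove uniqueness only.

\subsubsection*{Open questions}

The inequality $\pi_0>1/2$ is used only for the maximum principle, and (K) only in the fifth step of the proof of Proposition~\ref{prop:main}. We do not know whether they are necessary when $B$ does not vanish near zero. Nor do we know whether $\lambda$ or $\rho$ can be identified together with $B$. Finally, growth rates may be partly inherited, as in~\cite{DHKR}. The distribution at birth then depends on both $y$ and $v$, and our argument, which controls it through the single function $U$, does not apply.

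\begin{thebibliography}{99}

\bibitem{Bow} R. Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Math. 470, Springer, 1975.

\bibitem{CR} J. F. Collins and M. H. Richmond. Rate of growth of \emph{Bacillus cereus} between divisions. \emph{J. Gen. Microbiol.}, 28:15--33, 1962.

\bibitem{DH} M. Doumic and M. Hoffmann. Individual and population approaches for calibrating division rates in population dynamics: application to the bacterial cell cycle. arXiv:2108.13155, 2021.

\bibitem{DHKR} M. Doumic, M. Hoffmann, N. Krell and L. Robert. Statistical estimation of a growth-fragmentation model observed on a genealogical tree. \emph{Bernoulli}, 21:1760--1799, 2015.

\bibitem{DHRR} M. Doumic, M. Hoffmann, P. Reynaud-Bouret and V. Rivoirard. Nonparametric estimation of the division rate of a size-structured population. \emph{SIAM J. Numer. Anal.}, 50:925--950, 2012.

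\bibitem{DOR} M. Doumic, A. Olivier and L. Robert. Estimating the division rate from indirect measurements of single cells. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 25:3931--3961, 2020. arXiv:1907.05108.

\bibitem{GM} P. Gabriel and H. Martin. Steady distribution of the incremental model for bacteria proliferation. \emph{Netw. Heterog. Media}, 14:149--171, 2019.

\bibitem{Hay} W. K. Hayman. The local growth of power series: a survey of the Wiman--Valiron method. \emph{Canad. Math. Bull.}, 17:317--358, 1974.

\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem{Mas} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{Olivier} A. Olivier. How does variability in cell aging and growth rates influence the Malthus parameter? \emph{Kinet. Relat. Models}, 10:481--512, 2017.

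\bibitem{PZ} B. Perthame and J. P. Zubelli. On the inverse problem for a size-structured population model. \emph{Inverse Problems}, 23:1037--1052, 2007.

\bibitem{RT} A. Rat and M. Tournus. Growth-fragmentation model for a population presenting heterogeneity in growth rate: Malthus parameter and long-time behavior. arXiv:2503.05232, 2025.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, 2nd edition, 2012.

\bibitem{Jun} S. Taheri-Araghi et al. Cell-size control and homeostasis in bacteria. \emph{Curr. Biol.}, 25:385--391, 2015.

\bibitem{Tal} G. Talenti. Recovering a function from a finite number of moments. \emph{Inverse Problems}, 3:501--517, 1987.

\bibitem{Thomas} P. Thomas. Analysis of cell size homeostasis at the single-cell and population level. \emph{Front. Phys.}, 6:64, 2018.

\bibitem{Tit} E. C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc.}, 25:283--302, 1926.

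\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
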